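# RANDOM LSC FUNCTIONS: THE LIMITS OF CONSISTENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which features of the expectation of a random lsc function on a Polish space can be estimated consistently, by any procedure, from iid samples of every locally inf-integrable law. They are the maps that are sequentially continuous for a "convergence from below," and one estimator built from scalarizations serves for all of them. We also prove lower bounds that persist for functions with values in $[0,1]$. On a space without isolated points, the optimal value can be estimated for all such laws exactly when the space is compact. The expectation can be estimated in a metric implying epi-convergence exactly when the space is locally compact, and in some metric exactly when it is σ-compact.

*Key words.* Epi-convergence, ergodic theorem, random lower semicontinuous functions, scalarization, consistency, lower bounds.

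## 1. Introduction.

The ergodic theorem of Korf and Wets (2001) says that the sample averages of a locally inf-integrable random lsc (lower semicontinuous) function $f$ on a Polish space $X$ epi-converge almost surely to $Ef$. This conclusion has limitations. Without compactness it does not give the optimal value. Without local compactness it is not convergence in a metric, and it falls short of the Choquet–Wijsman topology that Korf and Wets place on the lsc functions. We ask which of these limitations are due to sample averaging, and which are shared by *every* procedure.

Let $\mathcal L$ be the set of lsc functions $X\to(-\infty,\infty]$, and let $T$ be any map from $\mathcal L$ into a metric space. One observes iid (independent, identically distributed) copies $f^1,\dots,f^\nu$ of $f$, each in its entirety, and wants to estimate $T(Ef)$.

**THEOREM 1.1.** *There is an estimator $\hat g^\nu=\hat g^\nu(f^1,\dots,f^\nu)\in\mathcal L$, not depending on $T$, such that the following are equivalent.*

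(a) *Some procedure converges in probability to $T(Ef)$ on iid samples of every locally inf-integrable random lsc function $f$.*

(b) *$T(g^\nu)\to T(g)$ whenever $g^\nu$ converges from below to $g$.*

(c) *$T(\hat g^\nu)\to T(Ef)$ a.s. on iid samples of every such $f$.*

**DEFINITION 1.2.** A sequence $g^\nu\in\mathcal L$ *converges from below* to $g\in\mathcal L$ if

(i) $\liminf_\nu g^\nu(x^\nu)\ge g(x)$ whenever $x^\nu\to x$; and

(ii) each point has a neighborhood $V$ such that, for every $\varepsilon>0$, $g^\nu\le g+\varepsilon$ on $V$ for all large $\nu$.

Condition (i) is the lower half of epi-convergence. So for iid samples the upper half can be strengthened to the locally uniform bound (ii), and this accounts for everything that can be estimated.

The proof that (a) implies (b) uses rare, very large costs. A different construction shows that the main obstructions remain when costs are bounded. A short form of that result, given in full in §7, is as follows.

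**THEOREM 1.3.** *Let $X$ be a Polish space without isolated points. Consider procedures that are consistent in probability on iid samples of every random lsc function with values in $[0,1]$. There is such a procedure*

(a) *for $\inf Ef$ if and only if $X$ is compact;*

(b) *for $Ef$, in some metric whose convergence implies epi-convergence, if and only if $X$ is locally compact;*

(c) *for $Ef$, in some metric, if and only if $X$ is σ-compact.*

*When the stated condition holds, sample averages accomplish the task for all locally inf-integrable ergodic samples.*

For these three tasks, then, nothing is gained by assuming independence, bounding the costs, or changing the procedure. We also determine when good decisions can be found.

Epigraphical laws of large numbers go back to Attouch and Wets (1990), Artstein and Wets (1995) and Hess (1996). The ergodic theorem was developed further by Choirat et al. (2003), and Tian and Royset (2026) study stronger convergence for Lipschitz functions. These works concern sample averages. A failure of sample averages does not give a lower bound, since another procedure may succeed (Shalev-Shwartz et al. 2010). The impossibility theorems of Adams and Nobel (1998) cover all procedures, but rely on dependence in the data.

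For iid data, Le Cam and Schwartz (1960) give an abstract criterion for estimability in terms of a uniform structure on the laws. The closest precursor of Theorem 1.1 is the result of Dembo and Peres (1994) on testing a finite-dimensional mean under a first moment condition, which corresponds to finite $X$. Hiding a change of mean in a rare event is an idea of Bahadur and Savage (1956), and one-sided inference is the theme of Donoho (1988).

After the examples in §2 and the framework in §3, Theorem 1.1 is proved in §§4–5. The bounded counterexamples are built in §6 and applied in §7.

## 2. Examples.

**EXAMPLE 1: WORST-CASE COSTS.** Let $X=[0,1]$ and $f(\xi,x)=|x-\xi|^{-1/2}$, with $\xi$ uniform on $[0,1]$. Then $Ef$ is bounded and continuous, but every sample average is infinite at the first sample point. Thus sample averages neither converge from below nor estimate $\sup Ef$. On a compact space the map $g\mapsto\sup g$ satisfies Theorem 1.1(b), so $\sup\hat g^\nu\to\sup Ef$ a.s. The estimator $\hat g^\nu$ therefore achieves strictly more than sample averaging.

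**EXAMPLE 2: CONSTRAINED OPTIMAL VALUES.** For nonempty $A\subset X$, the map $g\mapsto\inf_A g$ satisfies Theorem 1.1(b) if and only if $A$ is compact. Sufficiency is immediate from Definition 1.2.

For necessity, take $x_k\in A$ with no cluster point in $A$, and let $H$ be the closed set of its cluster points in $X$. Then $g^k=1-1_{H\cup\{x_k\}}$ converges from below to $g=1-1_H$, while $\inf_Ag^k=0$ and $\inf_Ag=1$. In particular, the infimum of $Ef$ over an open ball of $\mathbb R^n$ cannot be estimated for all locally inf-integrable $f$.

**EXAMPLE 3: MAXIMIZING A PROBABILITY.** Let $C$ be a random closed set and $f=1-1_C$. Minimizing $Ef$ means maximizing $\Pr(x\in C)$. The results of §7 give the following.

- On $[0,1]$ the maximal probability can be estimated. Yet for every decision rule there is a law under which the maximum is one and all the rule's decisions have success probability zero.
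- On $\mathbb R$ no procedure estimates the supremum for all laws.
- On an infinite-dimensional separable Banach space, which is never σ-compact, no procedure estimates $Ef$ for all laws in the Choquet–Wijsman metric, the Attouch–Wets metric, or any other metric.

These effects come from semicontinuity. For continuous $f$ with values in $[0,1]$, minimizing the sample average over the first $\nu$ points of a dense sequence gives consistent values and asymptotically optimal decisions on every Polish space. No lower bound is claimed for smaller classes, such as convex functions.

## 3. Probabilistic framework.

Throughout, $(X,d)$ is a nonempty Polish space with a base $O_1,O_2,\dots$ of nonempty open sets, and $\mathbb N=\{1,2,\dots\}$. Write $\pi_A(g)=\inf_Ag$, with $\pi_\emptyset=\infty$. The Effrös field on $\mathcal L$ is generated by the *scalarizations* $\pi_O$, $O$ open. A *random lsc function* is a measurable map into $\mathcal L$. Since $g(x)=\sup\{\pi_{O_i}(g):x\in O_i\}$, evaluation is jointly measurable.

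A random lsc function $f$ is *locally inf-integrable* if each point has an open neighborhood $V$ with $E\,\pi_V(f)^-<\infty$. Monotone convergence along a decreasing neighborhood base then gives

$$Ef(x)=\sup\{E\,\pi_{O_i}(f):\ x\in O_i,\ E\,\pi_{O_i}(f)^-<\infty\}.\tag{3.1}$$

In particular $Ef\in\mathcal L$. Let $\mathcal P$ be the class of laws of such functions, and $\mathcal P_b$ the subclass of laws of $[0,1]$-valued functions. For $\mathcal P_b$, maps and metrics need only be defined on the $[0,1]$-valued members of $\mathcal L$.

**DEFINITION 3.1.** Let $T$ take values in a metric space $(M,D)$. A *procedure* is a sequence of maps $\delta^\nu:\mathcal L^\nu\to M$ such that $D(\delta^\nu,y)$ is universally measurable for each $y\in M$. The map $T$ is *estimable* on a class of laws if one procedure satisfies
$$D\big(\delta^\nu(f^1,\dots,f^\nu),T(Ef)\big)\to0\quad\text{in probability}$$
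for iid samples from every law in the class.

No measurability is required of $T$. Extended real values are compared through the arctangent.

Write $\bar f^\nu=\nu^{-1}\sum_{t\le\nu}f^t$. For nonempty compact $K$, the value $\pi_K(\bar f^\nu)$ is measurable: it is the supremum, over finite covers $\mathcal O$ of $K$ by basic open sets, of $\min_{O\in\mathcal O}\nu^{-1}\sum_t\pi_O(f^t)$. Applying this to the closed subsets of $K$ shows that $\operatorname{argmin}_K\bar f^\nu$ is a random closed set, so it has a measurable selection. We use the ergodic theorem in the following form, obtained by applying it on $K$.

**THEOREM 3.2** (Korf and Wets 2001, Theorems 7.2 and 8.2). *Let $f^1,f^2,\dots$ be stationary and ergodic with marginal law in $\mathcal P$, and let $K$ be nonempty and compact. Almost surely, $\pi_K(\bar f^\nu)\to\pi_K(Ef)$, and every cluster point of minimizers of $\bar f^\nu$ on $K$ minimizes $Ef$ on $K$.*

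Finally, condition (i) of Definition 1.2 is equivalent to:

(i′) if $\alpha<g(x)$, then $x$ has a neighborhood on which $g^\nu\ge\alpha$ for all large $\nu$.

Convergence from below is therefore inherited by subsequences.

## 4. Estimation by scalarization.

The estimator averages finitely many scalarizations and then reassembles a function from them. It is a sieve in the sense of Grenander (1981).

Put $n=\lfloor\nu^{1/5}\rfloor$ and $\tau_n(s)=\max\{-n,\min\{s,n\}\}$. For $i\le n$, let $m_i^\nu$ be the average $\nu^{-1}\sum_{t\le\nu}\tau_n(\pi_{O_i}(f^t))$, rounded down to a multiple of $1/n$. Define

$$\hat g^\nu(x)=\max\big(\{-n\}\cup\{m_i^\nu:\ i\le n,\ x\in O_i\}\big).$$

This function is lsc. For each $\nu$ there are only finitely many possibilities for it, each occurring on a measurable event. Hence $T(\hat g^\nu)$ is a procedure for every $T$.

**THEOREM 4.1.** *For iid samples from any law in $\mathcal P$, almost surely $\hat g^\nu$ converges from below to $Ef$.*

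**PROOF.** By Hoeffding's (1963) inequality, each of the $n$ averages differs from its mean by more than $1/n$ with probability at most $2\exp(-\nu/(2n^4))\le2\exp(-\nu^{1/5}/2)$. By the Borel–Cantelli lemma, almost surely, for all large $\nu$,

$$|m_i^\nu-E\,\tau_n(\pi_{O_i}(f))|\le2/n,\qquad i\le n.$$

Fix a sample path with this property.

Let $\alpha<Ef(x)$. By (3.1), some $O_i\ni x$ has $E\,\pi_{O_i}(f)^-<\infty$ and $E\,\pi_{O_i}(f)>\alpha$. Since $\tau_n(s)\ge\min\{s,n\}$, monotone convergence gives $m_i^\nu>\alpha$ for large $\nu$. Then $\hat g^\nu>\alpha$ on $O_i$, which proves (i′).

Next let $V$ be open with $E\,\pi_V(f)^-<\infty$, and let $x\in V$. Both $-n$ and the variables $\tau_n(\pi_{O_i}(f))$ with $x\in O_i$ are at most $\max\{f(x),-n\}$. Consequently

$$\hat g^\nu(x)\le E\max\{f(x),-n\}+\frac2n\le Ef(x)+E(\pi_V(f)+n)^-+\frac2n .$$

The last two terms do not depend on $x$ and tend to zero. This proves (ii). □

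## 5. Necessity of continuity from below.

Every $g\in\mathcal L$ is the limit of a nondecreasing sequence of real-valued continuous functions. Indeed, $g$ is locally bounded below, so a partition of unity gives a continuous $b\le g$. One can then take
$$u_m(x)=b(x)+\inf_y\big\{\min\{g(y)-b(y),m\}+m\,d(x,y)\big\}.$$

We first treat continuous functions whose downward steps are locally summable.

**LEMMA 5.1.** *Let $T$ be estimable on $\mathcal P$. Let $c_k:X\to\mathbb R$ be continuous and converge pointwise to $g\in\mathcal L$. Suppose each point has a neighborhood $V$ with*
$$\sum_k\sup_V\,(c_k-c_{k+1})^+<\infty .$$
*Then $T(c_k)\to T(g)$.*

**PROOF.** Given $1=q_0>q_1>q_2>\cdots\to0$, let $\kappa$ be an $\mathbb N$-valued random variable with $\Pr(\kappa>k)=q_k$. Set

$$G_j=c_1+\sum_{k<j}\frac{c_{k+1}-c_k}{q_k},\qquad f=G_\kappa .$$

Take an open $V$ as in the hypothesis, small enough that $c_1$ is bounded on it. With $e_k=\sup_V(c_k-c_{k+1})^+$,
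$$\pi_V(f)\ge\pi_V(c_1)-\sum_{k<\kappa}e_k/q_k,$$
and the last sum has expectation $\sum_ke_k<\infty$. So $f$ is locally inf-integrable. Termwise integration is justified by the same bound on the negative parts, and gives $Ef=g$.

Likewise $f_j=G_{\min\{\kappa,j\}}$ is locally inf-integrable and $Ef_j=c_j$. Its law depends only on $q_1,\dots,q_{j-1}$.

Let $\delta^\nu$ be consistent for $T$. We choose the $q_j$ recursively. Given $q_1,\dots,q_{j-1}$, choose $\nu_j\ge j$ such that $D(\delta^{\nu_j},T(c_j))\le1/j$ with probability at least $3/4$ on samples of $f_j$. Then choose $0<q_j<\min\{q_{j-1},1/(4\nu_j)\}$.

Samples of size $\nu_j$ of $f$ and of $f_j$, built from the same copies of $\kappa$, coincide with probability at least $3/4$. So on samples of $f$,
$$\Pr\{D(\delta^{\nu_j},T(c_j))\le1/j\}\ge1/2 .$$
For each $\varepsilon>0$, consistency at $f$ gives $\Pr\{D(\delta^{\nu_j},T(g))\le\varepsilon\}\to1$. For large $j$ the two events intersect, whence $D(T(c_j),T(g))\le\varepsilon+1/j$. □

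A general sequence converging from below need not have a subsequence with summable downward steps. We modify its terms to obtain one, while changing their $T$-values very little.

**THEOREM 5.2.** *If $T$ is estimable on $\mathcal P$ and $g^k$ converges from below to $g$, then $T(g^k)\to T(g)$.*

**PROOF.** Since the hypothesis passes to subsequences, it suffices to obtain convergence along some subsequence. Cover $X$ by countably many open sets $V_1,V_2,\dots$ as in (ii), and put $U_k=V_1\cup\dots\cup V_k$. After passing to a subsequence,

$$g^k\le g+2^{-k}\quad\text{on }U_k.\tag{5.1}$$

*Step 1: continuous minorants.* Let $\underline g^j$ be the lsc hull of $\min\{g,\inf_{k\ge j}g^k\}$. By (i′), these functions are locally bounded below and increase to $g$. Choose real continuous $u^j_m$ increasing to $\underline g^j$ as $m\to\infty$, and set $l_m=\max_{j\le m}u_m^j$. Then $l_m$ is continuous, $l_m\le g^m$, and $l_m$ increases to $g$.

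For fixed $k$, there is a sequence of real continuous functions above $l_k$ that increases to $g^k$. By Lemma 5.1, one of them, say $c_k$, satisfies

$$l_k\le c_k\le g^k,\qquad D(T(c_k),T(g^k))\le1/k.$$

*Step 2: truncation.* Let $\psi_k(x)=(1/k-d(x,X\setminus U_k))^+$, where $d(x,\emptyset)=\infty$. This function is continuous and is positive outside $U_k$. Each point has a neighborhood on which $\psi_k=0$ for all large $k$. Put

$$c_{k,m}=\min\{c_k,\ l_m+2^{-k}+m\psi_k\}.$$

As $m\to\infty$, $c_{k,m}$ increases to $c_k$. This is clear where $\psi_k>0$, and follows from (5.1) where $\psi_k=0$. By Lemma 5.1 there is $m(k)>k$ with $D(T(c_{k,m(k)}),T(c_k))\le1/k$.

*Step 3: interlacing.* Let $k_1=1$, $k_{j+1}=m(k_j)$ and $h_j=c_{k_j,k_{j+1}}$. Everywhere $h_j\ge l_{k_j}$. Where $\psi_{k_j}=0$,

$$h_j\le l_{k_{j+1}}+2^{-k_j}\le h_{j+1}+2^{-k_j}.$$

It follows that $h_j\to g$ pointwise. Also, each point has a neighborhood on which $(h_j-h_{j+1})^+\le2^{-k_j}$ for all large $j$. The finitely many remaining differences are bounded on a smaller neighborhood. Lemma 5.1 now gives $T(h_j)\to T(g)$. Since $D(T(h_j),T(g^{k_j}))\le2/k_j$, we conclude that $T(g^{k_j})\to T(g)$. □

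**PROOF OF THEOREM 1.1.** Theorem 5.2 gives (a)⇒(b), and Theorem 4.1 gives (b)⇒(c). Since $T(\hat g^\nu)$ is a procedure, (c)⇒(a). □

## 6. Random closed sets with a hidden point.

For bounded costs, a rare event can no longer change the expectation by much. We instead hide a point that belongs to every sampled set among many points that belong to finitely many by chance. The construction is percolation on a tree with a planted path. Planting is the size-biasing of Kahane and Peyrière (1976), and second moment bounds for a planted path appear in Arias-Castro et al. (2008). Here we arrange a whole Cantor space of planted models that is continuous in total variation.

A *letter* is a pair $(k,i)$ of positive integers with $i\le4^k$. A *word* is a finite or infinite sequence of letters whose first components strictly increase. Its *type* is the set of these first components. A *node* is a nonempty finite word.

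Let $\mathbb W$ be the space of infinite words, with the cylinder topology. Every finite word has countably infinitely many one-letter extensions, so $\mathbb W$ is homeomorphic to $\mathbb N^{\mathbb N}$. For $S\subset\mathbb N$, let $K_S$ be the set of words of type $S$. Let $\lambda_S$ be the law on $K_S$ that makes the second components independent and uniform. When $S$ is infinite, $K_S$ is a Cantor set.

A *configuration* $\xi$ declares each node open or closed. For a word $z$, let $P_z$ be the law under which the nodes that are initial segments of $z$ are open, and all other nodes are open independently with probability $1/2$. We keep only the configurations in which every finite word has an open one-letter extension. They form a Borel set of full measure under each $P_z$. The set

$$C(\xi)=\{y\in\mathbb W:\ \text{every node that is an initial segment of }y\text{ is open}\}$$

is closed. An infinite word $y\ne z$ has infinitely many initial segments that are not initial segments of $z$. Hence, for $y\in\mathbb W$,

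$$P_z\{y\in C\}=\begin{cases}1,&y=z,\\0,&y\ne z.\end{cases}\tag{6.1}$$

Define $Q_S^\nu=\int P_z^{\otimes\nu}\,\lambda_S(dz)$, and write $\|Q-Q'\|=\sup_A|Q(A)-Q'(A)|$.

**LEMMA 6.1.** *If $S\cap[1,m]=S'\cap[1,m]$, then $\|Q_S^\nu-Q_{S'}^\nu\|\le2^{\nu/2-m}$.*

**PROOF.** Let $R\subset\{1,\dots,k-1\}$ and $v\in K_R$. Let $v_i$ be $v$ followed by the letter $(k,i)$. The density of $4^{-k}\sum_iP_{v_i}^{\otimes\nu}$ with respect to $P_v^{\otimes\nu}$ is

$$L=4^{-k}\sum_{i\le4^k}2^\nu\,1\{v_i\text{ is open in all }\nu\text{ configurations}\}.$$

This is an average of $4^k$ independent variables with mean $1$ and variance $2^\nu-1$. So $\frac12E|L-1|\le2^{\nu/2-k-1}$. Averaging over $v$ gives $\|Q^\nu_{R\cup\{k\}}-Q_R^\nu\|\le2^{\nu/2-k-1}$. Adding the elements of $S$ one at a time, we obtain

$$\|Q^\nu_{S\cap[1,n]}-Q^\nu_{S\cap[1,m]}\|\le2^{\nu/2-m-1},\qquad n\ge m.$$

An event that depends on finitely many nodes has the same probability under $Q_S^\nu$ as under $Q^\nu_{S\cap[1,n]}$, once $n$ is large. Such events form a generating algebra, so the bound also holds for $\|Q^\nu_S-Q^\nu_{S\cap[1,m]}\|$. The same applies to $S'$. □

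Give $2^{\mathbb N}$ its product topology. The finite sets and the cofinite sets form two countable dense subsets of it.

**COROLLARY 6.2.** *Let $a^\nu$ be universally measurable $[0,1]$-valued functions of $\nu$ configurations. Suppose $\int a^\nu\,dP_z^{\otimes\nu}\to a(z)$ for every word $z$. Then $\Phi(S)=\int a\,d\lambda_S$ is continuous at each point of a dense $G_\delta$ subset of $2^{\mathbb N}$.*

**PROOF.** The functions $S\mapsto\int a^\nu\,dQ_S^\nu$ are continuous by Lemma 6.1, and converge to $\Phi$ by bounded convergence. A pointwise limit of continuous real functions on a Polish space has a dense $G_\delta$ of continuity points (Kechris 1995, Theorem 24.14). □

We now transfer $C$ to $X$. Let $X^*$ be the *perfect kernel* of $X$, the set of points all of whose neighborhoods are uncountable. It is closed, its complement is countable, and every open set meeting it contains a Cantor set. Also, $X^*=X$ when $X$ has no isolated points (Kechris 1995, §6). We use three choices of a closed set $F\subset X$ and a continuous injection $\iota:F\to\mathbb W$.

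**(E1)** If $X$ is uncountable, let $F$ be a Cantor set and $\iota$ a homeomorphism onto $K_{\mathbb N}$.

**(E2)** Suppose $U$ is open and $U\cap X^*$ is not relatively compact in $X$. Take a sequence of distinct points of $U\cap X^*$ with no cluster point. Surround them by disjoint closed balls in $U$ whose radii tend to zero, and choose a Cantor set in each ball. This family is locally finite, so its union $F\subset U$ is closed and is the topological sum of its members. Match these members bijectively with the cofinite sets $S$, and let $\iota$ map each homeomorphically onto its $K_S$.

**(E3)** If $X$ is not σ-compact, then by Hurewicz's theorem it contains a closed set $F$ homeomorphic to $\mathbb N^{\mathbb N}$ (Kechris 1995, Theorem 7.10). Let $\iota$ be a homeomorphism onto $\mathbb W$.

In each case define

$$f(\xi,x)=\begin{cases}0,&x\in F\text{ and }\iota(x)\in C(\xi),\\1,&\text{otherwise.}\end{cases}\tag{6.2}$$

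Write $\mathbf 1$ for the constant function and $\chi_x=1-1_{\{x\}}$.

**PROPOSITION 6.3.** *Formula (6.2) defines a random lsc function. Under $P_z$, its expectation is $\chi_x$ if $z=\iota(x)$, and is $\mathbf 1$ if $z\notin\iota(F)$.*

**PROOF.** The zero set of $f(\xi,\cdot)$ is closed. For nonempty open $O$, $\pi_O(f)$ is $0$ if $C(\xi)$ meets $\iota(O\cap F)$, and is $1$ otherwise.

In (E1) and (E2), $\iota(O\cap F)$ is σ-compact. The configurations for which $C(\xi)$ meets a given compact set form a closed set, because the relation $y\in C(\xi)$ is closed. In (E3), $\iota(O\cap F)$ is a countable union of cylinders. By our restriction on configurations, $C(\xi)$ meets the cylinder of a finite word exactly when all nodes along that word are open.

Thus $\pi_O(f)$ is measurable in all cases. The expectation is given by (6.1). □

## 7. Limits to consistency.

The next theorem contains Theorem 1.3.

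**THEOREM 7.1.** *Let $X$ be Polish. For the class $\mathcal P$ put $Z=X$, and for the class $\mathcal P_b$ put $Z=X^*$. On either class:*

(a) *$\inf Ef$ is estimable if and only if $Z$ is compact.*

(b) *$Ef$ is estimable in some metric whose convergence implies epi-convergence if and only if $Z$ is locally compact.*

(c) *$Ef$ is estimable in some metric if and only if $X$ is σ-compact.*

*For $\mathcal P_b$, the conditions are already necessary for consistency on $\{0,1\}$-valued functions. For $\mathcal P$, when a condition holds, sample averages accomplish the task almost surely for all ergodic samples.*

**PROOF.** *Necessity.* Let $T$ be estimable by $\delta^\nu$, and put

$$\Delta(x)=\min\{1,D(T(\chi_x),T(\mathbf 1))\}.$$

We claim:

1. If $U$ is open and $\inf_U\Delta>0$, then $U\cap Z$ is relatively compact.
2. If $\Delta>0$ everywhere, then $X$ is σ-compact.

Consider first $\mathcal P$. If $x_k$ has no cluster point, then $\chi_{x_k}$ converges from below to $\mathbf 1$, so $\Delta(x_k)\to0$ by Theorem 5.2. Hence $\{\Delta\ge\varepsilon\}$ is relatively compact for every $\varepsilon>0$, and both claims follow.

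For $\mathcal P_b$, apply the procedure to samples of (6.2) and take $a^\nu=\min\{1,D(\delta^\nu,T(\mathbf 1))\}$. By Proposition 6.3, Corollary 6.2 applies with $a(\iota(x))=\Delta(x)$ and with $a=0$ outside $\iota(F)$. In particular $\Phi(S)=0$ for finite $S$.

If claim 1 fails, use (E2). Then $\Phi(S)\ge\inf_U\Delta>0$ for cofinite $S$, so $\Phi$ is nowhere continuous. If claim 2 fails, use (E3). Then $\Phi(S)>0$ for every infinite $S$, so $\Phi$ can be continuous only at finite sets. A countable subset of $2^{\mathbb N}$ contains no dense $G_\delta$. Both cases contradict Corollary 6.2, and the claims are proved.

For (a), take $T=\inf$. Then $\Delta$ is a positive constant, and claim 1 applies with $U=X$. For (c), take the identity map as $T$ and use claim 2.

For (b), again let $T$ be the identity. Every $x$ has an open neighborhood $U$ with $\inf_U\Delta>0$. Otherwise there would be $x_k\to x$ with $D(\chi_{x_k},\mathbf 1)\to0$, although $\chi_{x_k}(x_k)=0$ rules out epi-convergence to $\mathbf 1$. Since $Z$ is closed, claim 1 gives its local compactness.

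*Sufficiency.* Call a nonempty closed set $A$ *admissible* if $A\cap Z$ is compact. We first give an estimator $\tilde g^\nu$ such that, for each admissible $A$,

$$\pi_A(\tilde g^\nu)\to\pi_A(Ef)\quad\text{a.s.}\tag{7.1}$$

For $\mathcal P$, take $\tilde g^\nu=\bar f^\nu$. Theorem 3.2 gives (7.1) for all ergodic samples.

For $\mathcal P_b$, list $X\setminus X^*$ as $y_1,y_2,\dots$; the list may be finite or empty. Hoeffding's inequality and the Borel–Cantelli lemma show that almost surely, for large $\nu$,

$$|\bar f^\nu(y_j)-Ef(y_j)|\le\nu^{-1/4},\qquad j\le\nu.\tag{7.2}$$

Let $\tilde g^\nu$ equal $\bar f^\nu$ on the closed set $X^*\cup\{y_j:j\le\nu\}$, and $1$ elsewhere. This function is lsc. Now (7.1) follows from Theorem 3.2 on $A\cap X^*$ and from (7.2) on $A\setminus X^*$.

In case (a), $X$ itself is admissible, and we are done.

In cases (b) and (c), there are countably many admissible sets $A_i$ such that, whenever $x\in O$ with $O$ open, some $i$ has $x\in A_i\subset O$. In case (c), take the nonempty intersections of closed rational balls with the members of a countable compact cover of $X$. In case (b), take the admissible closed rational balls; then $A_i$ can also be chosen to be a neighborhood of $x$. Define

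$$D(g,h)=\sum_i2^{-i}\,|\arctan\pi_{A_i}(g)-\arctan\pi_{A_i}(h)|.$$

This is a metric, since $g(x)=\sup\{\pi_{A_i}(g):x\in A_i\}$. By (7.1), $D(\tilde g^\nu,Ef)\to0$ a.s.

In case (b), the $A_i$ contain a neighborhood base at every point. The lower and upper epi-limits of a sequence $g^\nu$ at $x$ are the suprema, over such a base, of $\liminf_\nu\pi_{A_i}(g^\nu)$ and $\limsup_\nu\pi_{A_i}(g^\nu)$. If $D(g^\nu,g)\to0$, both equal $g(x)$. □

We turn to decisions. A *decision rule* is a sequence of universally measurable maps $x^\nu:\mathcal L^\nu\to X$.

**THEOREM 7.2.** *Let $X$ be Polish, and consider iid samples from laws in $\mathcal P_b$.*

(a) *Some rule has $Ef(x^\nu)\to\inf Ef$ in probability for all these laws if and only if $X$ is countable. If $X$ is uncountable, then for every rule there is a $\{0,1\}$-valued $f$ with $\min Ef=0$ and $Ef(x^\nu)=1$ a.s. for all $\nu$.*

(b) *Some rule converges in probability to the minimizer of $Ef$, whenever there is exactly one, if and only if $X^*$ is compact.*

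(c) *Some rule converges in probability to the zero of $Ef$, whenever there is exactly one, if and only if $X$ is σ-compact.*

**PROOF.** (a) If $X$ is countable, minimize $\bar f^\nu$ over $\{y_j:j\le\nu\}$ and use (7.2).

Otherwise use (E1), and consider the event $B_\nu=\{f^{\nu+1}(x^\nu)=0\}$. By independence and Proposition 6.3, $Q_S^{\nu+1}(B_\nu)=0$ for every finite $S$. Lemma 6.1 then gives $Q_{\mathbb N}^{\nu+1}(B_\nu)=0$. So for $\lambda_{\mathbb N}$-almost every $z$, all the events $B_\nu$ are null when sampling from $P_z$. For such $z$, we have $Ef(x^\nu)=1$ a.s. for all $\nu$, whereas $Ef(\iota^{-1}(z))=0$.

(b) Suppose $X^*$ is compact. Put $H_0=X^*$ and $H_j=\{y_j\}$. Take the least $i$ such that

$$\pi_{H_i}(\bar f^\nu)\le\min_{1\le j\le\nu}\bar f^\nu(y_j)+2\nu^{-1/4},$$

where an empty minimum is $\infty$. Let $x^\nu$ minimize $\bar f^\nu$ on $H_i$.

Let $\bar x\in H_l$ be the unique minimizer of $Ef$. The bound (7.2) also holds eventually at the fixed point $\bar x$, so $l$ eventually satisfies the displayed inequality. If $l\ge1$, its right side tends to $Ef(\bar x)$, while for each $i<l$ its left side tends to $\pi_{H_i}(Ef)>Ef(\bar x)$. Thus the selected index is eventually $l$, and $x^\nu\to\bar x$ a.s. by Theorem 3.2.

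Suppose $X^*$ is not compact. Use (E2), omitting one of the balls so that some $x_0$ lies outside $F$. Change the value of (6.2) at $x_0$ to $1/2$. Under $P_z$, the expectation has a unique minimizer. It lies in $F$ if $z$ has cofinite type, and equals $x_0$ otherwise.

Take a continuous $u:X\to[0,1]$ with $u(x_0)=0$ and $u=1$ on $F$. For a consistent rule, Corollary 6.2 would apply to $a^\nu=u(x^\nu)$, with $\Phi$ the indicator of the cofinite sets. This function is nowhere continuous, a contradiction.

(c) Suppose $X=\bigcup_iH_i$ with each $H_i$ nonempty and compact. Take the least $i$ such that $\bar f^\nu$ has a zero in $H_i$, and let $x^\nu$ be such a zero. If there is none, use a fixed point.

If $\bar x$ is the only zero of $Ef$, then almost surely $\bar f^\nu(\bar x)=0$ for all $\nu$. Let $H_l$ be the first set containing $\bar x$. Each earlier $H_i$ has $\pi_{H_i}(Ef)>0$, so by Theorem 3.2 it is eventually rejected. The same theorem on $H_l$ gives $x^\nu\to\bar x$ a.s.

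Suppose $X$ is not σ-compact. A closed copy of $\mathbb N^{\mathbb N}$ in $X$ contains disjoint closed sets $F_0$ and $F_1$, homeomorphic to $\mathbb N^{\mathbb N}$ and $\mathbb N\times2^{\mathbb N}$ respectively. Equip $F_0$ with an injection as in (E3), and $F_1$ with one as in (E2). Let $f$ be the minimum of the two functions (6.2), built from independent configurations with laws $P_{z_0}$ and $P_{z_1}$.

Given $S\subset\mathbb N$, take $z_0$ of type $\mathbb N\setminus S$ and $z_1$ of type $S$. By Proposition 6.3, $Ef$ has exactly one zero. It lies in $F_1$ if $S$ is cofinite, and in $F_0$ otherwise.

Take a continuous $u:X\to[0,1]$ equal to $0$ on $F_0$ and to $1$ on $F_1$. By Lemma 6.1, the functions

$$S\mapsto\int u(x^\nu)\,d\big(Q^\nu_{\mathbb N\setminus S}\otimes Q^\nu_S\big)$$

are continuous. For a consistent rule they would converge pointwise to the indicator of the cofinite sets. This is impossible, as in Corollary 6.2. □

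Since iid samples are ergodic, all the lower bounds above also apply to procedures meant for ergodic samples. The positive results that go beyond sample averaging, in particular Theorem 4.1, are asserted only for iid samples.
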